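\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}

\title{A short proof of the identity $a+b=1$\\ from the scaling equations of jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the full replica-symmetry-breaking (fullRSB) theory of hard spheres, two
ordinary differential equations and a marginal-stability condition define the
jamming exponents $a$, $c$ and $b=(1+c)/2$. Parisi and Zamponi recently showed
that $a+b=1$ when an auxiliary function $f$ takes values in $[0,1]$, and they
justified this restriction through the scaling limit of a Fisher--KPP equation.
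We give a shorter proof that uses only the scaling equations, with $0<c<1$ and a
non-negative eigenfunction of at most polynomial growth. The non-linear equation
implies that a certain linear operator has two eigenfunctions, with positive
eigenvalues $1-b$ and $b$, whose derivatives are $-f$ and $1-f$. An elementary
monotonicity argument then gives both $0<f<1$ and the Gaussian decay needed for
the final integration by parts. No partial differential equation, asymptotic
analysis or choice of branch is required.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

\subsection{The critical exponents of jamming}

A jammed packing of spheres has many nearly closed gaps and many weak contacts.
The density of small gaps diverges with an exponent $\alpha$, and the density of
small forces vanishes with an exponent $\theta$. A third exponent $\kappa$
describes how the cage of a particle shrinks as the pressure diverges. In infinite
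dimension, Charbonneau, Kurchan, Parisi, Urbani and Zamponi
(CKPUZ~\cite{CKPUZ}) expressed these through the exponents $a,b,c$ of a scaling
solution of the fullRSB equations:
\[
b=\frac{1+c}{2},\qquad \alpha=\frac ab,\qquad
\theta=\frac{c-a}{b-c},\qquad \kappa=1+c .
\]
Their numerical values, $a\simeq0.29213$ and $b\simeq0.70787$, suggested that
\begin{equation}\label{eq:apb}
a+b=1 .
\end{equation}
This identity gives $\alpha=1/(2+\theta)$ and $\kappa=2-2/(3+\theta)$, the
relations that Wyart and collaborators obtained from mechanical marginal
stability~\cite{Wyart12,Lerner13,DeGiuli14}.

Parisi and Zamponi~\cite[Theorem~13]{PZ} gave the first proof of
Eq.~\eqref{eq:apb}, which they obtained in interaction with the language model
Claude. They integrate the linear scaling equation against $f(1-f)$, where $f$ is
defined below. Most of their argument concerns the properties of this test
function. Its regularity is checked by computing jumps at the origin, one
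derivative at a time. Its decay is read from the asymptotic form of the non-linear
solution. Its sign is obtained by returning to the two-variable fullRSB flow,
deriving a Fisher--KPP equation, applying a parabolic maximum principle, and
passing to a scaling limit that is assumed to exist. Here all three properties
come from one observation about the ordinary differential equation.

\subsection{Strategy of the proof}
\label{sec:strategy}

We first state the scaling problem of Refs.~\cite{CKPUZ,PZ}. Fix $c\in(0,1)$ and
$b=(1+c)/2$, so that
\[
b-c=1-b>0 .
\]
Let $\Theta$ be the indicator function of $\{t<0\}$. Since $\Theta$ jumps, a
\emph{solution} means, as in Ref.~\cite{PZ}, a function in $C^1(\Real)$ that is
$C^2$ and satisfies the equation for $t\ne0$.

\begin{itemize}
\item The function $J$ is a solution of
\begin{equation}\label{eq:J}
\frac c2J''=-(b-c\Theta)\,tJ'+J-\Theta+\frac{c^2}{4}(J')^2,
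\qquad J(-\infty)=1,\quad J(+\infty)=0 .
\end{equation}
We set $f:=\Theta+\frac c2J''$ and $g:=1-f$.

\item For some real $a$, the function $p_1$ is a solution of
\begin{equation}\label{eq:p}
\frac c2p_1''=(a-c\Theta)\,p_1+(b-c\Theta)\,tp_1'
-\frac{c^2}{2}\bigl(p_1'J'+p_1J''\bigr).
\end{equation}
We call $p_1$ \emph{admissible} if it is non-negative, not identically zero, and
of at most polynomial growth. The CKPUZ eigenfunction is admissible, because it is
required to be non-negative and to behave as a positive multiple of $|t|^\theta$
at $-\infty$ and of $t^{-\alpha}$ at $+\infty$.

\item Marginal stability is the condition
\begin{equation}\label{eq:marg}
D=2N,\qquad\text{where}\quad
D:=\int_\Real p_1(f')^2\,\dd t,\quad N:=\int_\Real p_1f^2g\,\dd t .
\end{equation}
\end{itemize}

We derive Eq.~\eqref{eq:apb} from these three statements in three steps.

\begin{enumerate}
\item \textbf{Two eigenfunctions (Sec.~\ref{sec:uv}).}
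There are primitives $u$ of $-f$ and $v$ of $g$, and a linear operator $L$ with
smooth coefficients, such that $Lu=(1-b)u$ and $Lv=bv$.

\item \textbf{Sign and decay (Sec.~\ref{sec:sign}).}
Because both eigenvalues are positive, $u$ and $v$ are monotone. This makes $fg$
positive and bounds it by a Gaussian.

\item \textbf{The algebraic identity (Sec.~\ref{sec:identity}).}
The function $p_1$ is an eigenfunction of the adjoint of $L$. Green's formula then
shows that $D-2N$ is a positive multiple of $1-a-b$.
\end{enumerate}

\subsection{What is assumed, what is borrowed, and what is added}

Like Ref.~\cite{PZ}, we take Eqs.~\eqref{eq:J}--\eqref{eq:marg} as the definition
of the exponents. We do not derive them from the particle model or prove that they
can be solved. Beyond them we use only calculus and uniqueness for linear
initial-value problems.

The test function $fg$ and the identity in Step~3 are due to Parisi and
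Zamponi~\cite{PZ}. Up to normalization, $u$ is the scaling function used for the
perceptron~\cite{FP,FPSUZ}. A symmetry related to our passage from $u$ to $v$
reduces the two scaling functions of the linear perceptron to one~\cite{FSU}. The
equation for $u$ and the drift of $L$ also appear, rescaled, in a recent
preprint~\cite{OpenAI}. According to its introduction, that work constructs a
convex solution with $-1\le u'\le0$ for $c/(1+c)\le0.41$, and obtains the relation
between the gap and force exponents for the microscopic perceptron. This is a
different and much harder problem, and the argument is partly computer-assisted.
The monotonicity device in Step~2 is classical in Sturm--Liouville
theory~\cite[Ch.~XI]{Hartman}.

What we add is the joint use of $u$ and $v$. It replaces the regularity, decay and
branch-selection arguments of Ref.~\cite{PZ}, and it turns the hypothesis
$0\le f\le1$ of their theorem into a consequence of Eq.~\eqref{eq:J}.

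\section{The scaling regime}

Throughout this section, $J$ is any solution of Eq.~\eqref{eq:J}. By the equation
itself, $J$ is $C^\infty$ away from the origin.

\subsection{Two eigenfunctions}
\label{sec:uv}

Define the continuous functions
\begin{equation}\label{eq:uv}
u:=-t\,\Theta-\frac c2J',\qquad v:=u+t,\qquad
B:=bt+cu=(b-c\Theta)\,t-\frac{c^2}{2}J',
\end{equation}
and the operator
\[
L\phi:=\frac c2\phi''+B\phi' .
\]

\begin{lemma}\label{lem:uv}
The functions $u$ and $v$ belong to $C^\infty(\Real)$, with $u'=-f$ and $v'=g$,
and
\begin{equation}\label{eq:eig}
Lu=(1-b)\,u,\qquad Lv=b\,v .
\end{equation}
\end{lemma}

\begin{proof}
For $t\neq0$, the derivative of Eq.~\eqref{eq:J} reads $L(J')=(1-b+c\Theta)J'$.
Now $-\frac c2J'$ equals $u$ for $t>0$ and $v$ for $t<0$. Hence the first equation
in~\eqref{eq:eig} holds for $t>0$ and the second for $t<0$. The two equations are
equivalent, because
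\[
Lv-Lu=Lt=B=bv-(1-b)u .
\]
So both hold for all $t\ne0$.

By Eq.~\eqref{eq:J}, $-u'=f=-(b-c\Theta)tJ'+J+\frac{c^2}{4}(J')^2$ has a limit at
$0$, so $u\in C^1(\Real)$. The equation $\frac c2u''=(1-b)u-(bt+cu)u'$ then extends
across $0$ in the same way, and it gives $u\in C^\infty(\Real)$ by induction.
\end{proof}

\subsection{The sign and decay of $fg$}
\label{sec:sign}

\begin{lemma}\label{lem:sign}
The functions $u,v,f,g$ are strictly positive on $\Real$, and for some constant
$C$,
\begin{equation}\label{eq:gauss}
0<fg\le C\,e^{-(1-b)t^2/c}.
\end{equation}
\end{lemma}

\begin{proof}
Since $J$ has finite limits, the mean-value theorem gives sequences tending to
$\pm\infty$ along which $J'\to0$. Thus
\begin{equation}\label{eq:bc}
\liminf_{t\to+\infty}u^2=0,\qquad \liminf_{t\to-\infty}v^2=0 .
\end{equation}
As $v-u=t$, it follows that neither $u$ nor $v$ is identically zero. By uniqueness
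for the linear equations~\eqref{eq:eig}, neither can vanish together with its
derivative.

Let $\rho:=\exp\bigl[(b-c\Theta)t^2/c-cJ\bigr]$. Then $\frac c2\rho'=B\rho$, so
Eq.~\eqref{eq:eig} becomes
\begin{equation}\label{eq:SL}
(\rho u')'=\tfrac{2(1-b)}{c}\,\rho u,\qquad (\rho v')'=\tfrac{2b}{c}\,\rho v .
\end{equation}
Therefore
\[
(\rho uu')'=\rho\Bigl[(u')^2+\tfrac{2(1-b)}{c}u^2\Bigr]>0,\qquad
(\rho vv')'=\rho\Bigl[(v')^2+\tfrac{2b}{c}v^2\Bigr]>0 .
\]
If $uu'\ge0$ at some point, then $u^2$ is strictly increasing to the right of that
point. If $vv'\le0$ at some point, then $v^2$ is strictly decreasing to the left of
it. Both are excluded by Eq.~\eqref{eq:bc}, so
\[
uf=-uu'>0,\qquad vg=vv'>0\qquad\text{on }\Real .
\]
Each of $u,v,f,g$ therefore has a constant sign. The four signs agree because
$u(0)=v(0)$, and they are positive because $f+g=1$.

Eq.~\eqref{eq:SL} now says that $\rho f$ decreases and $\rho g$ increases. Hence
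$\rho fg\le\rho f\le\rho(0)$ for $t\ge0$, and $\rho fg\le\rho g\le\rho(0)$ for
$t\le0$. Since $J$ is bounded and $b-c\Theta\ge1-b$, Eq.~\eqref{eq:gauss} follows.
\end{proof}

\section{The algebraic identity}
\label{sec:identity}

We now prove the identity of Ref.~\cite[Theorem~9]{PZ}. In terms of $L$, it comes
down to the product rule.

\begin{lemma}\label{lem:id}
Let $J$ solve Eq.~\eqref{eq:J} and let $p_1$ be an admissible solution of
Eq.~\eqref{eq:p}. Then $D$, $N$ and $K:=\int_\Real p_1fg\,\dd t$ are finite, and
\begin{equation}\label{eq:id}
c\,(D-2N)=(1-a-b)\,K .
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi:=fg=f-f^2$. Differentiating $Lu=(1-b)u$ and using $B'=b-cf$ gives
$Lf=-c\xi$. Since $L(f^2)=2fLf+c(f')^2$, we get
\begin{equation}\label{eq:Lxi}
L\xi=-c\,\xi-c\bigl[(f')^2-2f^2g\bigr].
\end{equation}
Eq.~\eqref{eq:p} reads $\frac c2p_1''=(a-cf)p_1+Bp_1'$. In other words, the
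continuous function $j:=\frac c2p_1'-Bp_1$ satisfies $j'=(a-b)p_1$. In particular
$j$ is $C^1$ and grows at most polynomially. For $W:=\frac c2p_1\xi'-j\xi$ we find
\begin{equation}\label{eq:W}
W'=p_1\bigl[L\xi+(b-a)\xi\bigr]
=(1-a-b)\,p_1\xi-c\,p_1\bigl[(f')^2-2f^2g\bigr].
\end{equation}
For each $n\in\mathbb Z$, choose $t_n\in(n,n+1)$ with
$\xi'(t_n)=\xi(n+1)-\xi(n)$. By Eq.~\eqref{eq:gauss}, $W(t_n)\to0$ as
$n\to\pm\infty$, and the integrals $K$ and $N$ converge. Integrate
Eq.~\eqref{eq:W} over $[t_{-n},t_n]$ and let $n\to\infty$. As $p_1(f')^2\ge0$, this
shows that $D$ is finite and proves Eq.~\eqref{eq:id}.
\end{proof}

\section{Putting the steps together}

\begin{theorem}\label{thm:main}
Let $c\in(0,1)$ and $b=(1+c)/2$. Let $J$ be any solution of Eq.~\eqref{eq:J}, and
let $p_1$ be an admissible solution of Eq.~\eqref{eq:p} with eigenvalue $a$. Then
the marginal-stability condition~\eqref{eq:marg} holds if and only if $a+b=1$. In
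particular, the critical exponents $a^*,c^*$ defined by the CKPUZ scaling problem
satisfy
\[
a^*+\frac{c^*}{2}=\frac12 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sign}, $fg>0$ everywhere. The function $p_1$ is continuous,
non-negative and not identically zero, so $K>0$. The claim follows from
Eq.~\eqref{eq:id}.
\end{proof}

\begin{remark}[There are no other branches]
Ref.~\cite[Sec.~5.2]{PZ} states, without proof, that Eq.~\eqref{eq:J} has further
solutions for which $f$ takes negative values. Lemma~\ref{lem:sign} shows that no
such solution exists for $0<c<1$. The theorem of Ref.~\cite{PZ} is unaffected: its
restriction to the no-node branch is always satisfied.
\end{remark}

\section{Discussion and outlook}

The simplification comes from differentiating Eq.~\eqref{eq:J} once, rather than
twice, before asking about signs. In the equation $Lf=-cg\,f$ the coefficient
$-cg$ has the wrong sign for a lower bound on $f$, which is why Ref.~\cite{PZ}
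turns to the fullRSB flow. For the primitives $u$ and $v$ the corresponding
coefficients are the positive constants $1-b$ and $b$, and the boundary values of
$J$ supply the conditions needed at infinity.

Three questions are not addressed here.

(i) \emph{The scaling limit.} Our proof does not use the convergence of the
hard-sphere fullRSB profile to a solution of the scaling problem, and it does not
establish that convergence.

(ii) \emph{The value of $c^*$.} By Theorem~\ref{thm:main}, the integral
condition~\eqref{eq:marg} can be replaced by the eigenvalue condition $a=(1-c)/2$.
This is the form in which the perceptron exponent is characterized in
Ref.~\cite{OpenAI}. We do not study the existence or uniqueness of its root.

(iii) \emph{Eigenfunctions with nodes.} Parisi and Zamponi report that
Eq.~\eqref{eq:apb} also holds numerically when $p_1$ has one node. Their proof and
ours both use $p_1\ge0$ to show that $K\ne0$, so neither covers that case.

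\end{document}
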